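\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Exploration-Exploitation in Large Competitive Networks:\\ The Critical Exploration Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth Q-learning is known to converge in every finite zero-sum polymatrix game, at any positive exploration rate. We ask when this guarantee holds for each individual agent, uniformly in the size of the network. We show that the answer is governed by a phase transition, which we locate exactly for every family of bounded-degree networks and every level of competition from zero-sum to general-sum. The critical exploration rate $T_c$ is an isoperimetric constant of the network. At rates $T>T_c$, the error of the worst agent is $e^{-(T-T_c)t+o(t)}$, and the influence of distant agents on the quantal response equilibrium (QRE) decays exponentially. At rates $T<T_c$, exponentially small changes in the payoffs of distant agents can move the QRE by a constant, so no local algorithm finds it in bounded time. For zero-sum games, $T_c=0$ if and only if the network has subexponential growth, while $T_c=\Delta-2$ on random $\Delta$-regular graphs. Subexponential growth is also necessary and sufficient for vanishing exploration to reach approximate Nash equilibria in a time independent of the number of agents.
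\end{abstract}

\section{Introduction}

Zero-sum polymatrix games \cite{Cai16} are the standard model of competition among many agents, and one of the few in which learning is known to succeed. Leonardos, Piliouras and Spendlove \cite{LPS21} proved that smooth Q-learning converges exponentially fast to the unique quantal response equilibrium (QRE) of any such game. Their theorem is attractive for large systems because it asks only that the exploration rates be positive, and its exponent does not involve the number $n$ of agents.

The quantity that decays, however, is a sum over all agents, and it starts at order $n$. The theorem therefore controls the average agent, but says nothing about a given agent before time of order $\log n$. It also leaves open whether the strategy that an agent learns is determined by its surroundings. There is reason for doubt. Place Matching Pennies on the edges of a binary tree, so that each agent wants to match its two children and to mismatch its parent. Every edge is zero-sum. Yet when all agents play the same action, every inner agent makes a profit, and the losses are passed to the leaves as in a Ponzi scheme. Far from the leaves, the game looks like one of coordination. This leads to our question:

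\textit{How much exploration does a network need so that every one of its agents learns the equilibrium at a speed independent of the size of the network? On which networks is any positive amount enough?}

\paragraph{Model and Results.}
We study the dynamics of \cite{LPS21} on an arbitrary graph of bounded degree. The graph may be infinite, or the disjoint union of a family of finite networks. Edge payoffs lie in $[-1,1]$, and the two payoffs on an edge sum to at most $2\sigma$ in absolute value. Thus $\sigma=0$ gives zero-sum games and $\sigma=1$ gives all polymatrix games.

Our main result (Theorem~\ref{thm:main}) identifies a critical rate $T_c$ and shows that the worst agent converges with exponent exactly $\max\{T-T_c,0\}$. The same number separates exponential decay from exponential amplification of influence across the network. In Theorem~\ref{thm:geometry} we relate $T_c$ to the exponential growth rate $\gamma$ and the spectral radius $\rho$ of the network. For zero-sum games,
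\[
2\sinh(\gamma/2)\le T_c\le\rho\sinh(\gamma/2).
\]
We also obtain exact values. For example, square grids and random $4$-regular graphs both have $T_c=4$ for general games. Restricting to zero-sum games lowers this to $0$ on grids, but only to $2$ on random graphs.

Section~\ref{sec:applications} draws the consequences. Above $T_c$, Q-learning from bandit feedback needs a number of rounds that is independent of $n$. The proposal of \cite{LPS21} to reach Nash equilibria by lowering the exploration rate works uniformly in $n$ exactly when $\gamma=0$. On expanders, no uncoupled rule works uniformly in $n$. Finally, every trajectory of Q-learning in a general-sum polymatrix game also occurs in a zero-sum game on an infinite tree.

\paragraph{Other Related Works.}
The theorem of \cite{LPS21} has been extended to weighted monotone games \cite{Hus23}, and related guarantees exist for discrete-time methods and for Markov games \cite{Ao23,Ma26}. The closest work is that of Hussain, Leonte, Belardinelli and Piliouras \cite{Hus24}. They prove asymptotic convergence on finite networks when the exploration rates exceed a norm of the adjacency matrix multiplied by a measure of common interest. This sufficient condition does not depend on $n$, and in zero-sum games it reduces to $T>0$. Its analogue in our normalization is $T>\sigma\rho$. We show that this is the exact condition for size-independent convergence when $\gamma=0$, and that it is not sufficient in general.

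Several of our ideas come from other fields. Stability that is uniform in the number of components is known in control as string stability \cite{Swa96}. Decay of influence has been proved for optimization on graphs \cite{Shi22}, and decay of correlations for a class of stochastic games on sparse graphs \cite{Neu26}. Our exponential weights go back to Combes and Thomas \cite{Com73}, and subexponential growth is a known condition for passing from $\ell^2$ to $\ell^\infty$ estimates for linear operators \cite{Stu93,Bau13}. The duality between isoperimetric inequalities and Ponzi schemes is due to Block and Weinberger \cite{Blo92}; Lemma~\ref{lem:realize} is a version of the flow theorem of Gale \cite{Gal57}. Lyons \cite{Lyo89} tied the critical temperature of the Ising model on a tree to its branching number. To our knowledge, no threshold of this kind has been determined for learning in zero-sum networks.

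\section{Game-Theoretic Preliminaries}

\paragraph{Networks.}
A \emph{network} is a finite or countable graph $G=(V,E)$ with degrees at most $\Delta$, where $\Delta\ge2$. It need not be connected. We represent a family of finite networks by its disjoint union, so a bound that holds for all agents of $G$ is independent of the size of the individual networks.

We write $k\sim l$ for adjacency, $d$ for graph distance, and $B(o,R)$ for the ball of radius $R$ around $o$, viewed as a rooted induced subgraph. For $F\subseteq V$, let $E(F)$ be the set of edges with both endpoints in $F$, and $\partial F$ the set of edges with exactly one. The \emph{growth rate} is
\[
\gamma=\lim_{R\to\infty}\frac1R\ln\sup_{o\in V}|B(o,R)|,
\]
which exists by submultiplicativity. The \emph{spectral radius} $\rho$ is the $\ell^2$ norm of the adjacency operator. It equals the supremum of the largest eigenvalues of the finite induced subgraphs.

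\paragraph{Polymatrix Games.}
Fix $m\ge2$. Agent $k$ has a set $S_k$ of at most $m$ actions, a private payoff vector $h_k\in[-1,1]^{S_k}$, and a payoff matrix $A_{kl}\in[-1,1]^{S_k\times S_l}$ for each neighbor $l$. At a mixed profile $x$, its reward vector and its payoff are
\[
r_k(x)=h_k+\sum_{l\sim k}A_{kl}x_l,\qquad u_k(x)=x_k^\top r_k(x).
\]
For $\sigma\in[0,1]$, let $\cG_\sigma$ be the class of such games on $G$ with
\[
|A_{kl}(i,j)+A_{lk}(j,i)|\le2\sigma\qquad\text{for all }k\sim l,\ i\in S_k,\ j\in S_l.
\]
We call the games in $\cG_0$ \emph{zero-sum}. A private payoff amounts to a zero-sum game against a dummy agent with one action, as in \cite{LPS21}. Every finite zero-sum polymatrix game can be written with constant-sum edges \cite{Cai16}, so it lies in $\cG_0$ up to scaling and additive constants.

\paragraph{Nash Equilibrium.}
The regret of agent $k$ is $\reg_k(x)=\max_ir_{ki}(x)-u_k(x)$. A profile is an \emph{$\eps$-Nash equilibrium} if every agent has regret at most $\eps$.

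\section{Joint-learning Model: Q-learning Dynamics}\label{sec:model}

\paragraph{Q-learning.}
Agent $k$ has an exploration rate $T_k>0$ and a score vector $z_k\in\mathbb R^{S_k}$, which evolve by
\begin{equation}\label{eq:dyn}
\dot z_k=r_k(x)-T_kz_k,\qquad x_k=\softmax(z_k).
\end{equation}
In terms of strategies this reads $\dot x_{ki}/x_{ki}=r_{ki}-x_k^\top r_k-T_k(\ln x_{ki}-x_k^\top\ln x_k)$, which is the equation studied in \cite{LPS21}. The \emph{uniform start} is $z(0)=0$.

\paragraph{Quantal Response Equilibria.}
A \emph{QRE} \cite{Mck95} is a profile $p$ with $p_k=\softmax(r_k(p)/T_k)$ for all $k$. If all rates are at least $T$, then every entry of $p$ is at least $p_{\min}=e^{-2(\Delta+1)/T}/m$. The next two statements are proved in Appendix~\ref{app:model}.

\begin{proposition}[Existence and Speed of Propagation]\label{prop:basic}
Every game has a QRE, and \eqref{eq:dyn} has a unique solution from any initial scores. Suppose that two systems share the ball $B(o,R)$, and that the agents of $B(o,R-1)$ have the same payoffs, rates and initial scores in both. Then
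\[
\|x_o(t)-x'_o(t)\|_1\le 2(\Delta t)^R/R!\,.
\]
The claims about solutions also hold for time-dependent, locally integrable rates $T_k(t)\ge0$.
\end{proposition}

Given a QRE $p$ and an interior profile $x$, define
\begin{align*}
\delta_k&=\|x_k-p_k\|_1,& I_{kl}&=(x_k-p_k)^\top A_{kl}(x_l-p_l),\\
D_k&=\KL(p_k\|x_k),& J_k&=\KL(p_k\|x_k)+\KL(x_k\|p_k).
\end{align*}
Pinsker's inequality and the bounds on the payoffs give
\begin{equation}\label{eq:bounds}
J_k\ge\delta_k^2,\qquad J_k\ge D_k\ge\delta_k^2/2,\qquad I_{kl}\le\delta_k\delta_l,\qquad I_{kl}+I_{lk}\le2\sigma\delta_k\delta_l.
\end{equation}

\begin{lemma}[{\cite[Lemma 4.2]{LPS21}}]\label{lem:identity}
Along \eqref{eq:dyn},
\begin{equation}\label{eq:identity}
\dot D_k=(x_k-p_k)^\top(r_k(x)-T_kz_k)=\sum_{l\sim k}I_{kl}-T_kJ_k.
\end{equation}
\end{lemma}

\begin{remark}\label{rem:finite}
In a zero-sum game with $n$ agents, the terms $I_{kl}$ cancel when \eqref{eq:identity} is summed over $k$. Hence the QRE is unique, and $\sum_kD_k(t)\le e^{-Tt}n\ln m$ from the uniform start if all $T_k\ge T$. This is the argument of \cite{LPS21}. If we sum only over a set $F$ of agents, the terms on $\partial F$ remain. The question is whether they can outweigh the dissipation inside $F$.
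\end{remark}

\section{Convergence of Q-learning in Large Networks}\label{sec:main}

Think of $y_k\ge0$ as the distance of agent $k$ from equilibrium. By \eqref{eq:bounds}, the interaction terms of the agents in a finite set $F$ add up to at most
\[
\Phi(F,y)=\sum_{\{k,l\}\in\partial F}y_ky_l+2\sigma\sum_{\{k,l\}\in E(F)}y_ky_l.
\]

\begin{definition}[Critical Exploration Rate]\label{def:tc}
A function $y\ge0$ \emph{sustains} $\theta\ge0$ on $U\subseteq V$ if
\[
\theta\sum_{k\in F}y_k^2\le\Phi(F,y)\qquad\text{for every finite }F\subseteq U.
\]
The \emph{critical rate} $T_c=T_c(G,\sigma)$ is the supremum of the $\theta$ with the following property: for every $R$ there are $o\in V$ and $y\colon V\to[0,1]$ such that $y_o=1$ and $y$ sustains $\theta$ on $B(o,R)$.
\end{definition}

For $\sigma=0$ and $y\equiv1$, the condition is the isoperimetric inequality $|\partial F|\ge\theta|F|$.

\begin{definition}[Error of the Worst Agent]
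$\Err_T(t)$ is the supremum of $\|x_k(t)-p_k\|_1$ over all games in $\cG_\sigma$, all choices of exploration rates that are at least $T$, all QRE $p$ and all agents $k$. Here $x(t)$ is the solution of \eqref{eq:dyn} from the uniform start.
\end{definition}

\paragraph{Main Result.}
Constants may depend on $G,\sigma,m,T$ and on the parameter $\lambda$ below. They do not depend on the game or the agent.

\begin{theorem}[Phase Transition]\label{thm:main}
For every network $G$, every $\sigma\in[0,1]$ and every $T>0$,
\begin{equation}\label{eq:exponent}
\lim_{t\to\infty}-\frac1t\ln\Err_T(t)=\max\{T-T_c,0\}.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] Let $0<\lambda<T-T_c$. There are $C,c>0$ such that every game in $\cG_\sigma$ with rates $T_k\ge T$ has a unique QRE $p$, and every trajectory satisfies
\begin{equation}\label{eq:uniform}
\sup_k\KL(p_k\|x_k(t))\le Ce^{-\lambda t}\sup_k\KL(p_k\|x_k(0)).
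\end{equation}
Let $p'$ be the QRE of a second game in $\cG_\sigma$ with the same rates. If the payoff entries of the agents in $B(o,R)$ differ by at most $\eps$ between the two games, then
\begin{equation}\label{eq:local}
\|p_o-p'_o\|_1\le C(\eps+e^{-cR}).
\end{equation}
\item[(b)] Let $T<T_c$, and let all rates equal $T$. There are $\eta,c>0$ such that, for every large $R$, there are an agent $o$ and two-action games $\Gamma^+,\Gamma^-\in\cG_\sigma$ with QRE $p^+,p^-$ and the following properties. All payoffs vanish outside $B(o,R)$. The games differ only in the private payoffs at distance $R$ from $o$, and there by at most $e^{-cR}$. Nevertheless,
\[
\|p_o^+-p_o^-\|_1=2\eta.
\]
From the uniform start, $\|x_o(t)-p_o^\pm\|_1\ge\eta/2$ in $\Gamma^\pm$ for all $t\le R/(3\Delta)$. If $\sigma=0$, then $p^\pm$ is the only QRE of $\Gamma^\pm$. If $G$ is connected and vertex-transitive, then some game in $\cG_\sigma$ has at least three QRE.
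\end{itemize}
\end{theorem}

\begin{proof}[Sketch of Proof]
The full proof is in Appendix~\ref{app:main}. Above $T_c$, we replace the summation of Remark~\ref{rem:finite} by a pointwise estimate.

\begin{lemma}\label{lem:max}
Let $\theta>T_c$. There are $K,c>0$, depending only on $G,\sigma,\theta$, with the following property. Let $\beta\ge0$, $Z_k\ge0$, $Y_k\ge0$ and $P_{kl}$ be numbers such that $Y$ is bounded and
\[
P_{kl}\le Y_kY_l,\qquad P_{kl}+P_{lk}\le2\sigma Y_kY_l\qquad(k\sim l).
\]
If $Z_k+\theta Y_k^2\le\beta+\sum_{l\sim k}P_{kl}$ for all $k\in B(o,L)$, then
\[
Z_o+Y_o^2\le K\bigl(\beta+e^{-cL}\|Y\|_\infty^2\bigr).
\]
In particular, $Z_o+Y_o^2\le K\beta$ if the hypothesis holds for all $k\in V$.
\end{lemma}

We apply this to discounted time integrals of \eqref{eq:identity}, which yields \eqref{eq:uniform}. Applied to two QRE, it yields \eqref{eq:local}.

For the converse, call a matrix $a$ \emph{admissible} if it is supported on the edges and satisfies $|a_{kl}|\le1$ and $|a_{kl}+a_{lk}|\le2\sigma$. Together with $h\in[-1,1]^V$, it defines a game $(a,h)\in\cG_\sigma$ with actions $s_k=\pm1$ and payoffs $s_k(h_k+\sum_la_{kl}s_l)$. Let $v_k$ be half the difference of the two scores of agent $k$. Then its mean action is $\xi_k=\tanh v_k$, and \eqref{eq:dyn} becomes
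\begin{equation}\label{eq:binary}
\dot v=h+a\tanh v-Tv.
\end{equation}
The $\ell^1$ distance between two strategies is $|\xi_k-\xi'_k|$. The next lemma turns any function that sustains $\theta$ into such a game.

\begin{lemma}\label{lem:realize}
Suppose that $y$ sustains $\theta$ on $U$, and that $0\le b_k\le\theta y_k$ for $k\in U$. Then some admissible $a$ satisfies $(ay)_k=b_k$ for all $k\in U$.
\end{lemma}

If $T<\theta$ and $\eta$ is small, the choice $b=T\artanh(\eta y)/\eta$ makes both $\xi=\eta y$ and $\xi=-\eta y$ solve the QRE equations on $U$. This gives (b). The choice $b=T_cy$ gives a mode of the linearized dynamics that decays at rate exactly $T-T_c$.
\end{proof}

\paragraph{The Value of the Critical Rate.}
The next theorem evaluates $T_c$ in terms of the geometry of the network.

\begin{theorem}[Critical Rate and Growth]\label{thm:geometry}
For every network and every $\sigma\in[0,1]$,
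\[
\max\bigl\{\sigma\rho,\ 2\sinh(\gamma/2)\bigr\}\le T_c\le\min\bigl\{\rho\bigl(\sinh(\gamma/2)+\sigma e^{-\gamma/2}\bigr),\ \Delta-2+2\sigma\bigr\}.
\]
In particular, $T_c=\sigma\rho$ when $\gamma=0$, and for zero-sum games $T_c=0$ if and only if $\gamma=0$. If $G$ has balls of arbitrarily large radius that are isomorphic to balls of the $\Delta$-regular tree, then $T_c=\Delta-2+2\sigma$.
\end{theorem}

Thus $T_c=2d\sigma$ on $\mathbb Z^d$ and on the family of finite $d$-dimensional grids. A random $\Delta$-regular graph on $n$ vertices, $\Delta\ge3$, has a tree-like ball of radius of order $\log n$ with high probability. In zero-sum games on such graphs, the worst agent reaches a small fixed accuracy in time $O(1)$ when $T>\Delta-2$, and in time $\Theta(\log n)$ when $T<\Delta-2$. The second regime also affects the limit of learning: payoff changes of size $n^{-\Omega(1)}$ can move the limiting strategy of an agent by a constant.

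\begin{remark}
Bounded weights, as in \cite{LPS21}, only change constants. Suppose that $1\le w_k\le W$ and that the matrices $w_kA_{kl}$ obey the bounds that define $\cG_\sigma$. Multiplying \eqref{eq:identity} by $w_k$, the same proof gives \eqref{eq:uniform} with $CW$ in place of $C$.
\end{remark}

\section{Applications: Learning Equilibria at Scale}\label{sec:applications}

The proofs for this section are in Appendix~\ref{app:applications}.

\paragraph{Bandit Feedback.}
Consider the individual Q-learning rule of Leslie and Collins \cite{Les05} with a constant step size $\alpha$, started from $Q=0$. In each round $t=0,1,\dots$, the agents independently draw actions $s_k$ from $x_k=\softmax(Q_k/T)$. Each agent observes only its realized payoff, and updates only the action that it played:
\[
Q_{ks_k}\leftarrow Q_{ks_k}+\frac{\alpha}{x_{ks_k}}\bigl(u_k(s)-Q_{ks_k}\bigr).
\]

\begin{theorem}[Size-Independent Sample Complexity]\label{thm:bandit}
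Let $T>T_c$. There are $C,c>0$ such that, for every game in $\cG_\sigma$ and every $0<\alpha\le p_{\min}$,
\[
\sup_k\mathbb E\|x_k(t)-p_k\|_1^2\le C(e^{-c\alpha t}+\alpha).
\]
\end{theorem}

Taking $\alpha$ of order $\eps^2$, every agent has expected error at most $\eps$ after $O(\eps^{-2}\log(1/\eps))$ rounds.

\paragraph{Vanishing Exploration.}
A \emph{schedule} is a nonincreasing function $T\colon[0,\infty)\to[0,\infty)$ that all agents use as their exploration rate. Let $\Reg(t)$ be the supremum of $\reg_k(x(t))$ over all agents and all zero-sum games on $G$, from the uniform start.

\begin{theorem}[Reaching Nash Equilibria]\label{thm:nash}
Some schedule achieves $\Reg(t)\to0$ if and only if $\gamma=0$. Moreover:
\begin{itemize}
\item[(a)] If balls grow at most polynomially, uniformly in their centers, then for $0<\eps<1/2$ the constant rate $T=\eps/(2\ln m)$ gives $\Reg(t)\le\eps$ for all $t\ge C\eps^{-1}\ln(1/\eps)$. Here $C$ depends only on $G$ and $m$.
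\item[(b)] If $\gamma>0$, there is $\eps_0>0$ such that $\liminf_{t\to\infty}\Reg(t)\ge\eps_0$ for every schedule.
\end{itemize}
\end{theorem}

\paragraph{Other Learning Rules.}
Call a rule \emph{local} if each agent initially knows only the graph and its own payoffs, and exchanges arbitrary messages with its neighbors once per round. Shared randomness is allowed. This includes every uncoupled rule in which agents observe their neighbors' play or their own rewards. After $R$ rounds, the strategy of agent $o$ depends only on the payoffs of the agents in $B(o,R)$, as in the model of Linial \cite{Lin92}.

By Theorem~\ref{thm:main}(b), no local rule approximates the QRE of all zero-sum games to arbitrary accuracy in a bounded number of rounds when $T<T_c$. So the threshold cannot be lowered by replacing Q-learning with another rule. On expanders, the obstruction extends to finding any approximate Nash equilibrium.

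\begin{proposition}[Expanders]\label{prop:expander}
Let $G$ have $n\ge2\Delta$ vertices, and suppose that $|\partial F|\ge\iota|F|$ whenever $|F|\le n/2$, where $\iota>0$. Consider a local rule that runs for at most $\log_\Delta(n/2)-1$ rounds. In some zero-sum game on $G$, it fails with probability at least $1/2$ to output an $\iota^2/(8\Delta^2)$-Nash equilibrium.
\end{proposition}

\paragraph{Oscillations in Zero-Sum Networks.}
On trees, the zero-sum property does not restrict the trajectories of Q-learning at all.

\begin{proposition}[Every Game is Locally Zero-Sum]\label{prop:lift}
Let $\Gamma\in\cG_1$ be a game on a connected network $G$. There are a zero-sum game on a tree with degrees at most $5\Delta$, and a map $\pi$ from its agents onto $V$, with the following property. Give agent $j$ of the tree the rate $T_{\pi(j)}$. Then $(x_{\pi(j)}(t))_j$ is a trajectory of Q-learning on the tree whenever $x(t)$ is one in $\Gamma$.
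\end{proposition}

For example, take three agents on a cycle, each of whom wants to mismatch its predecessor (cf.\ \cite{Jor93}). Then $\dot v_k=-\tanh v_{k-1}-Tv_k$. The only rest point is $0$, with eigenvalues $-T-1$ and $-T+e^{\pm i\pi/3}$. For $T<1/2$ its stable manifold is one-dimensional, so almost no trajectory converges. These trajectories lift to an infinite zero-sum network in which every agent explores. By Proposition~\ref{prop:basic}, the center of a finite ball with $n$ agents follows them for a time of order $\log n$.

\section{Conclusions}

We determined how much exploration a network needs for Q-learning to converge at every agent, uniformly in the number of agents. For zero-sum games, any positive rate is enough exactly when the network grows subexponentially. On tree-like regular networks, the zero-sum property lowers the required rate only from $\Delta$ to $\Delta-2$.

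Our lower bounds concern the worst game and the worst agent. In finite zero-sum games, the average agent converges quickly at every positive rate (Remark~\ref{rem:finite}). At $T=T_c$ we determine only the exponent. We also leave open which networks admit some local rule that finds approximate Nash equilibria in bounded time: networks with $\gamma=0$ and expanders do not exhaust the possibilities.

\appendix

\section{Omitted Proofs and Materials: Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The map $x\mapsto(\softmax(r_k(x)/T_k))_k$ is continuous on the product of the simplices. It has a fixed point by the Schauder--Tychonoff theorem.

For $x_k=\softmax(z_k)$ and $x'_k=\softmax(z'_k)$, Pinsker's inequality gives $\|x_k-x'_k\|_1^2\le(x_k-x'_k)^\top(z_k-z'_k)$. Hence $\|x_k-x'_k\|_1\le\|z_k-z'_k\|_\infty$. Equation \eqref{eq:dyn} is equivalent to
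\[
z_k(t)=e^{-\int_0^tT_k}z_k(0)+\int_0^te^{-\int_s^tT_k}\,r_k(x(s))\,ds.
\]
On time intervals shorter than $1/\Delta$, the induced map on paths $x(\cdot)$ is a contraction for the norm $\sup_{k,t}\|x_k(t)\|_1$. This gives existence and uniqueness.

Finally, let $M_j(t)=\max_{k\in B(o,j)}\|x_k(t)-x'_k(t)\|_1$. The integral equation gives $M_j(t)\le\Delta\int_0^tM_{j+1}(s)\,ds$ for $j<R$. Since $M_R\le2$, iterating proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Up to a constant, $D_k=\ln\sum_ie^{z_{ki}}-p_k^\top z_k$. Its gradient in $z_k$ is $x_k-p_k$, which gives the first equality. The vectors $r_k(p)-T_k\ln p_k$ and $z_k-\ln x_k$ have constant entries, so they are orthogonal to $x_k-p_k$. Therefore
\[
(x_k-p_k)^\top(r_k(x)-T_kz_k)=(x_k-p_k)^\top(r_k(x)-r_k(p))-T_k(x_k-p_k)^\top(\ln x_k-\ln p_k).
\]
This is the second equality. It holds for arbitrary scores $z$.
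\end{proof}

\section{Omitted Proofs and Materials: Section~\ref{sec:main}}\label{app:main}

\subsection{The Two Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Since $\theta>T_c$, there is a radius $R$ for which no pair $(o,y)$ as in Definition~\ref{def:tc} exists. We claim that some $\kappa\in(0,1)$ has the following property, for every $k\in V$. If $y\colon B(k,R+1)\to[0,1]$ satisfies
\[
\theta\sum_{l\in F}y_l^2\le\Phi(F,y)+\kappa|F|\qquad\text{for all }F\subseteq B(k,R),
\]
then $y_k^2\le1-\kappa$. Otherwise, take counterexamples with $\kappa\to0$. There are finitely many isomorphism types of balls of radius $R+1$, so we may assume that they all live on the same ball and converge. The limit equals $1$ at the center and sustains $\theta$ on the ball of radius $R$. This contradicts the choice of $R$.

Summing the hypothesis of the lemma over $F\subseteq B(o,L)$ gives
\[
\theta\sum_{k\in F}Y_k^2\le\Phi(F,Y)+\beta|F|.
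\]
Let $M_j=\max_{k\in B(o,j)}Y_k^2$, and suppose that $j+R\le L$. If $M_{j+R+1}>\beta/\kappa$, the claim applies to $Y/\sqrt{M_{j+R+1}}$ at every $k\in B(o,j)$. Otherwise $M_j\le\beta/\kappa$. In both cases,
\[
M_j\le\max\{\beta/\kappa,\ (1-\kappa)M_{j+R+1}\}.
\]
Iterating from $j=1$ yields
\[
M_1\le\max\bigl\{\beta/\kappa,\ (1-\kappa)^{\lfloor L/(R+1)\rfloor}\|Y\|_\infty^2\bigr\}.
\]
Since $Y_o^2\le M_1$ and $Z_o\le\beta+\Delta M_1$, the lemma follows.
\end{proof}

For $s,t\ge0$, put $N(s,t)=|s-t|+2\sigma\min\{s,t\}$. Suppose that $y$ sustains $\theta$ on $U$, and that $\varphi\ge0$ is summable and vanishes outside $U$. The sets $\{\varphi>s\}$ with $s>0$ are finite. Integrating the inequality of Definition~\ref{def:tc} over them gives
\begin{equation}\label{eq:layer}
\theta\sum_k\varphi_ky_k^2\le\sum_{\{k,l\}\in E}N(\varphi_k,\varphi_l)\,y_ky_l.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
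First let $U$ be finite. The vectors $(y_k(ay)_k)_{k\in U}$, with $a$ admissible, form a compact convex set. We show that no hyperplane separates it from $(y_kb_k)_{k\in U}$.

Take $\varphi\in\mathbb R^U$ and extend it by zero. On an edge with $\varphi_k\ge\varphi_l$, choose $(a_{kl},a_{lk})=(1,2\sigma-1)$ if $\varphi_l\ge0$, and $(1,-1)$ otherwise. This matrix is admissible, and in both cases $\varphi_ka_{kl}+\varphi_la_{lk}\ge N(\varphi_k^+,\varphi_l^+)$. By \eqref{eq:layer},
\[
\sum_k\varphi_ky_k(ay)_k\ge\theta\sum_k\varphi_k^+y_k^2\ge\sum_{k\in U}\varphi_ky_kb_k.
\]
Hence some admissible $a$ has $y_k(ay)_k=y_kb_k$ on $U$. The admissible matrices are compact in the product topology, so this extends to infinite $U$.

Finally, set $a_{kl}=a_{lk}=0$ whenever $y_ky_l=0$. This does not change $(ay)_k$ if $y_k>0$. If $y_k=0$, it gives $(ay)_k=0=b_k$.
\end{proof}

\subsection{Tools for the Lower Bounds}

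\paragraph{An extremal function.}
Choose $\theta_R\to T_c$, and pairs $(o_R,y_R)$ as in Definition~\ref{def:tc} that sustain $\theta_R$ on $B(o_R,R)$. By a diagonal argument, along a subsequence the ball of each fixed radius around $o_R$ stabilizes and $y_R$ converges on it. We obtain a connected rooted network $(G^*,o)$, every ball of which is isomorphic to a ball of $G$, and a function $y^*$ such that
\begin{equation}\label{eq:extremal}
0\le y^*\le1,\qquad y^*_o=1,\qquad y^*\text{ sustains }T_c\text{ on all of }G^*.
\end{equation}
The critical rate, growth rate and spectral radius of $G^*$ are at most those of $G$. If $G$ is connected and vertex-transitive, then $G^*\cong G$ by K\"onig's lemma. Lemma~\ref{lem:realize} gives an admissible matrix $a^*$ on $G^*$ with
\begin{equation}\label{eq:eigen}
a^*y^*=T_cy^*.
\end{equation}

\paragraph{Truncation.}
Let $(a,h)$ be a game on $G^*$, let $\bar\xi$ be a profile of mean actions, and let $R\ge1$. The \emph{truncation at $\bar\xi$} is the following game on $G$. Copy the game on $B(o,R)$ to an isomorphic ball of $G$. For each agent $k$ at distance $R$, add $\sum_{l\notin B(o,R)}a_{kl}\bar\xi_l$ to $h_k$. Set all other payoffs to zero.

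The truncation lies in $\cG_\sigma$ if $\|h\|_\infty+\Delta\|\bar\xi\|_\infty\le1$. If $\bar\xi$ is a QRE, then its restriction to the ball, extended by zero, is a QRE of the truncation. By Proposition~\ref{prop:basic}, at any fixed agent and time, the trajectory of the truncation from the uniform start converges to that of $(a,h)$ as $R\to\infty$.

\begin{lemma}\label{lem:linear}
For every $\theta>T_c$ there is $C_\theta$ such that $\|e^{ta^*}\|_{\ell^\infty\to\ell^\infty}\le C_\theta e^{\theta t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $f(s)=e^{s(a^*-\theta)}f(0)$ with $f(0)\in\ell^\infty$. Then
\[
\tfrac12f_k(t)^2+\theta\int_0^tf_k^2\,ds=\tfrac12f_k(0)^2+\sum_{l\sim k}a^*_{kl}\int_0^tf_kf_l\,ds.
\]
Apply Lemma~\ref{lem:max} on $G^*$ with $Z_k=f_k(t)^2/2$, $Y_k^2=\int_0^tf_k^2$, $P_{kl}=a^*_{kl}\int_0^tf_kf_l$ and $\beta=\|f(0)\|_\infty^2/2$. The conditions on $P$ follow from the Cauchy--Schwarz inequality. We get $\|f(t)\|_\infty^2\le K\|f(0)\|_\infty^2$.
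\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Put $\theta=T-\lambda>T_c$, and let $p$ be any QRE. We may assume that $\sup_kD_k(0)<\infty$. By \eqref{eq:bounds} and \eqref{eq:identity},
\begin{equation}\label{eq:diss}
\dot D_k+\lambda J_k+\theta\delta_k^2\le\sum_{l\sim k}I_{kl}.
\end{equation}
Use $J_k\ge D_k$, multiply by $e^{\lambda(s-t)}$ and integrate over $s\in[0,t]$. This gives
\[
D_k(t)+\theta Y_k^2\le e^{-\lambda t}D_k(0)+\sum_{l\sim k}P_{kl},
\]
where
\[
Y_k^2=\int_0^te^{\lambda(s-t)}\delta_k(s)^2\,ds\le4/\lambda,\qquad P_{kl}=\int_0^te^{\lambda(s-t)}I_{kl}(s)\,ds.
\]
By \eqref{eq:bounds} and Cauchy--Schwarz, Lemma~\ref{lem:max} applies with $Z_k=D_k(t)$ and $\beta=e^{-\lambda t}\sup_kD_k(0)$. This proves \eqref{eq:uniform}. Any other QRE is a stationary trajectory with $D_k\le\ln(1/p_{\min})$, so it equals $p$.

For \eqref{eq:local}, evaluate $\delta,I,J$ at $x=p'$, and let $r'$ be the rewards of the second game. For $k\in B(o,R)$, the two QRE conditions give
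\[
T\delta_k^2\le T_kJ_k=(p'_k-p_k)^\top\bigl(r'_k(p')-r_k(p)\bigr)\le\sum_{l\sim k}I_{kl}+(\Delta+1)\eps\delta_k.
\]
The last term is at most $\lambda\delta_k^2+\beta$, where $\beta=(\Delta+1)^2\eps^2/(4\lambda)$. Apply Lemma~\ref{lem:max} with $Z=0$, $Y=\delta$ and $P=I$, and take square roots.

\paragraph{Part (b).}
We first make the extremal function decay. For $c>0$, put $y_k=e^{-c\,d(o,k)}y^*_k$ on $G^*$. Given a finite set $F$, apply \eqref{eq:layer} to $y^*$ with $\varphi=e^{-2c\,d(o,\cdot)}\mathbf 1_F$. An edge of $\partial F$ contributes at most $e^cy_ky_l$, and an edge of $E(F)$ at most $(2\sinh c+2\sigma)y_ky_l$. Hence
\[
T_c\sum_{k\in F}y_k^2\le e^c\,\Phi(F,y)+\Delta\sinh(c)\sum_{k\in F}y_k^2.
\]
For small $c$, the function $y$ therefore sustains some $\theta>T$ on $G^*$.

Choose $0<\eta\le1/(2\Delta)$ such that $T\artanh s\le\theta s$ for $s\in[0,\eta]$. Lemma~\ref{lem:realize} gives an admissible $a$ with
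\[
a(\eta y)=T\artanh(\eta y).
\]
By \eqref{eq:binary}, the profiles $\xi=0$, $\eta y$ and $-\eta y$ are three QRE of the game $(a,0)$ on $G^*$. This proves the claim for vertex-transitive networks.

Let $\Gamma^\pm$ be the truncation of $(a,0)$ at $\pm\eta y$ with radius $R$. Its private payoffs vanish except at distance $R$, where they are at most $\Delta\eta e^{-cR}\le e^{-cR}/2$ in absolute value. It has a QRE with $\xi_o=\pm\eta$, which is unique when $\sigma=0$ by Remark~\ref{rem:finite}. Without the private payoffs, the uniform profile would be stationary. So for $t\le R/(3\Delta)$, Proposition~\ref{prop:basic} gives $|\xi_o(t)|\le2(e/3)^R$. This is at most $\eta/2$ for large $R$.

\paragraph{The exponent: upper bound on the error.}
We always have $\Err_T\le2$, which suffices when $T\le T_c$. Let $0<\lambda<T-T_c$ and $\eps\in(0,1)$. From the uniform start, $D_k(0)\le\ln m$, so \eqref{eq:uniform} shows that $\delta_k(t)\to0$ uniformly over games and agents.

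Since $p_{ki}\ge p_{\min}$, both $\KL(p_k\|x_k)$ and $\KL(x_k\|p_k)$ equal $(\frac12+O(\delta_k))\sum_i(x_{ki}-p_{ki})^2/p_{ki}$ as $\delta_k\to0$. Hence $J_k\ge(2-\eps)D_k$ after a time $t_0$ that does not depend on the game or the agent. Integrate \eqref{eq:diss} from $t_0$ as in part (a), now with discount rate $(2-\eps)\lambda$. We obtain $\Err_T(t)=O(e^{-(1-\eps/2)\lambda t})$. Let $\eps\to0$ and $\lambda\to T-T_c$.

\paragraph{The exponent: lower bound on the error.}
If $T<T_c$, part (b) gives $\Err_T(t)\ge\eta/2$ for all $t$. So assume that $\nu=T-T_c\ge0$. Fix $\eps>0$ and a large $t$, and put $\eta=e^{-\eps t}$.

On $G^*$, take the game $(a^*,h)$ with $h=T\eta y^*-a^*\tanh(\eta y^*)$. Then $v=\eta y^*$ is a rest point of \eqref{eq:binary}. Let $v(0)=0$ and $f=\eta y^*-v$. We have
\[
\dot f=(a^*-T)f+a^*q,\qquad q=\tanh(\eta y^*)-\tanh v-f.
\]
Since $|\tanh's-1|\le s^2$, we have $\|q\|_\infty\le(\eta+\|f\|_\infty)^2\|f\|_\infty$.

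Suppose that $s\le t$ and that $\|f(\tau)\|_\infty\le2\eta e^{-\nu\tau}$ for all $\tau\le s$. Variation of constants, \eqref{eq:eigen} and Lemma~\ref{lem:linear} with $\theta=T_c+\eps$ give
\[
\|f(s)-\eta e^{-\nu s}y^*\|_\infty\le\int_0^sC_\theta e^{(\eps-\nu)(s-\tau)}\,18\Delta\eta^3e^{-\nu\tau}\,d\tau\le\bigl(18C_\theta\Delta\,te^{-\eps t}\bigr)\,\eta e^{-\nu s}.
\]
For large $t$, the factor in parentheses is at most $1/2$. By continuity, the supposition then holds up to time $t$, and $f_o(t)\ge\eta e^{-\nu t}/2$. As $|v_o(t)|\le3\eta$, agent $o$ is at distance at least $\eta e^{-\nu t}/4$ from the QRE. Truncating at this QRE and letting $R\to\infty$, we get
\[
\Err_T(t)\ge\tfrac14e^{-(\nu+\eps)t}\qquad\text{for all large }t.
\]
Since $\eps$ is arbitrary, \eqref{eq:exponent} follows. \qed

\subsection{Proof of Theorem~\ref{thm:geometry}}

\paragraph{Upper bound by growth.}
Take $g>\gamma$. The function $\varphi=e^{-g\,d(o,\cdot)}$ is summable on $G^*$. Put $H(g)=\sinh(g/2)+\sigma e^{-g/2}$, which is nondecreasing for $g\ge0$. On every edge, $N(\varphi_k,\varphi_l)/\sqrt{\varphi_k\varphi_l}$ equals $2H(g)$ or $2H(0)$. By \eqref{eq:layer} and \eqref{eq:extremal}, the nonzero vector $\psi=\sqrt\varphi\,y^*\in\ell^2$ satisfies
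\[
T_c\|\psi\|_2^2\le2H(g)\sum_{\{k,l\}}\psi_k\psi_l\le\rho H(g)\|\psi\|_2^2,
\]
where the sum runs over the edges of $G^*$. Let $g\to\gamma$.

\paragraph{Upper bound by degree.}
The $\Delta$-regular tree has $\rho=2\sqrt{\Delta-1}$ and $\gamma=\ln(\Delta-1)$. By the previous bound, its critical rate is at most $\Delta-2+2\sigma$.

The universal cover of $G^*$ is a subtree of this tree. Lift $a^*$ and $y^*$ to the cover and extend them by zero. The resulting admissible $a$ and function $y$ satisfy $ay=T_cy$. Multiplying by $y_k$ and summing over a finite set $F$ gives $T_c\sum_{k\in F}y_k^2\le\Phi(F,y)$. So $T_c$ is at most the critical rate of the tree.

\paragraph{Lower bounds by degree and spectral radius.}
Suppose that $B(o,R+1)$ is a ball of the $\Delta$-regular tree. For $y\equiv1$ and $F\subseteq B(o,R)$,
\[
\Phi(F,y)=\Delta|F|-2(1-\sigma)|E(F)|\ge(\Delta-2+2\sigma)|F|.
\]
This proves the last claim of the theorem. In this case we may take $G^*$ to be the tree and $y^*\equiv1$.

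Next, let $y$ be the Perron vector of a finite connected induced subgraph, with eigenvalue $\rho'$. Normalize it to have maximum $1$ and extend it by zero. Then
\[
\Phi(F,y)\ge\sigma\sum_{k\in F}y_k\sum_{l\sim k}y_l=\sigma\rho'\sum_{k\in F}y_k^2.
\]
Hence $T_c\ge\sigma\rho$.

\paragraph{Lower bound by growth.}
We look for a vertex from which the network branches at all scales, in the spirit of Furstenberg's microsets \cite{Fur08}. Let $0<g<g'<\gamma$ and fix $R$. For arbitrarily large $L$, some sphere of radius $L$ has at least $e^{g'L}$ vertices. Take a breadth-first search tree of the corresponding ball. Write $|k|$ for the depth of $k$, and $n_k$ for the number of vertices of depth $L$ in the subtree of $k$.

Let $o$ maximize $f_k=n_ke^{g|k|}$. Comparing with the root gives $e^{g'L}\le f_o\le\Delta^{L-|o|}e^{gL}$. So $|o|+R<L$ if $L$ is large, and all vertices of $B(o,R)$ have depth less than $L$.

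Put $y_k=\sqrt{f_k/f_o}$ on the tree and $y_k=0$ elsewhere. Then $0\le y\le1$ and $y_o=1$. For $|k|<L$,
\[
\sum_{l\text{ child of }k}y_l^2=e^gy_k^2.
\]
In particular, $y_l^2\le e^{g/2}y_ky_l$ for every child $l$ of $k$. For $F\subseteq B(o,R)$, the terms of the children that lie in $F$ cancel in the next sum:
\[
(e^g-1)\sum_{k\in F}y_k^2=\sum_{k\in F}\Bigl(\sum_{l\text{ child of }k}y_l^2-y_k^2\Bigr)\le\sum_{\substack{k\in F,\ l\notin F\\ l\text{ child of }k}}y_l^2\le e^{g/2}\Phi(F,y).
\]
Thus $T_c\ge2\sinh(g/2)$. Let $g\to\gamma$. \qed

\section{Omitted Proofs and Materials: Section~\ref{sec:applications}}\label{app:applications}

\subsection{Proof of Theorem~\ref{thm:bandit}}

Let $M=\Delta+1$. If $|Q_{ki}|\le M$ for all $i$, then $x_{ki}\ge p_{\min}\ge\alpha$, and the update is a convex combination of two numbers in $[-M,M]$. So these bounds hold in all rounds.

Put $z=Q/T$, $\tau=\alpha/T$, $\lambda=(T-T_c)/2$ and $\theta=T-\lambda$. Given the past, the increment of $z_k$ has mean $\tau(r_k(x)-Tz_k)$ and sup norm at most $2M\tau/p_{\min}$. The second derivative of $D_k$ in a direction $\zeta$ of the scores is the variance of $\zeta$ under $x_k$, which is at most $\|\zeta\|_\infty^2$. By Taylor's theorem, the second equality in \eqref{eq:identity}, and \eqref{eq:bounds},
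\[
\mathbb ED_k(t+1)\le(1-\tau\lambda)\,\mathbb ED_k(t)+\tau\,\mathbb E\Bigl[\sum_{l\sim k}I_{kl}(t)-\theta\delta_k(t)^2\Bigr]+C_0\tau^2,
\]
where $C_0=2M^2/p_{\min}^2$. Note that $\tau\lambda<1$. Let $\omega_j=\tau(1-\tau\lambda)^{t-1-j}$ for $0\le j<t$. Unrolling the recursion gives the hypothesis of Lemma~\ref{lem:max} at every agent, with
\[
Z_k=\mathbb ED_k(t),\qquad Y_k^2=\sum_j\omega_j\mathbb E\delta_k(j)^2,\qquad P_{kl}=\sum_j\omega_j\mathbb EI_{kl}(j),
\]
and $\beta=(1-\tau\lambda)^t\ln m+C_0\tau/\lambda$. Here $Y_k^2\le4/\lambda$, and the conditions on $P$ follow from \eqref{eq:bounds} and Cauchy--Schwarz. Hence $\mathbb E\delta_k(t)^2\le2\,\mathbb ED_k(t)\le2K\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:nash}}

Throughout, $\sigma=0$. At a QRE $p$ with common rate $T$, every regret is at most $T\ln m$. Therefore
\begin{equation}\label{eq:regret}
\reg_k(x)\le T\ln m+(3\Delta+1)\sup_l\|x_l-p_l\|_1.
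\end{equation}

\paragraph{A schedule when $\gamma=0$.}
Here $T_c=0$. Measure distances between profiles by $\sup_k\|\cdot\|_1$, and let $p(\tau)$ be the QRE at the common rate $\tau$. Fix $j\ge0$. Theorem~\ref{thm:main}(a) holds with the same constants for all rates in $[2^{-j-1},2^{-j}]$, and the entries of the QRE are bounded below in this range.

By \eqref{eq:uniform}, there is $\eps_j>0$ with the following property. A trajectory at a rate $\tau$ in this range that starts within $\eps_j$ of $p(\tau)$ stays within $2^{-j}$ of it, and converges to it uniformly over games.

For $\tau'<\tau$, the profile $p(\tau)$ is the QRE at rate $\tau'$ of the game scaled by $\tau'/\tau$. So \eqref{eq:local} shows that $p(\tau)$ is Lipschitz in $\tau$ on this range, uniformly over games. We can therefore cross the range in finitely many steps, each of which moves the QRE by at most $\eps_j/2$.

Start at rate $1$ and cross the ranges in this way for $j=0,1,\dots$. Before each step, wait at least one unit of time, and long enough that in every game the trajectory is within $\eps_j/2$ of the current QRE. By \eqref{eq:regret}, $\Reg(t)\to0$.

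\paragraph{Part (a).}
Choose $g>0$ with $\Delta\sinh(g/2)=T/2$. Fix an agent $o$ and put $\varphi=e^{-g\,d(o,\cdot)}$. Since $I_{kl}=-I_{lk}$,
\[
\sum_k\varphi_k\sum_{l\sim k}I_{kl}\le2\sinh(g/2)\sum_{\{k,l\}\in E}\sqrt{\varphi_k\varphi_l}\,\delta_k\delta_l\le\frac T2\sum_k\varphi_k\delta_k^2.
\]
By \eqref{eq:bounds} and \eqref{eq:identity}, the sum $\sum_k\varphi_kD_k$ decays at rate at least $T/2$. Termwise differentiation is valid because $\varphi$ is summable and the scores are uniformly bounded. If balls have size $O(R^q)$, then
\[
D_o(t)\le e^{-Tt/2}\ln m\sum_k\varphi_k=O(T^{-q}e^{-Tt/2}),
\]
uniformly in $o$. The claim follows from \eqref{eq:regret}.

\paragraph{Part (b).}
By Theorem~\ref{thm:geometry}, $T_c>0$. In a game $(a,h)$, put $\psi_k=h_k+(a\xi)_k$. When $\psi_k\ge0$,
\begin{equation}\label{eq:binreg}
\reg_k=\psi_k(1-\xi_k).
\end{equation}
If $T(t)>T_c/2$ for all $t$, take $a=0$ and $h\equiv1$. Then $v_k\le2/T_c$, so $\Reg(t)\ge1-\tanh(2/T_c)$.

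Otherwise there is $t_0>0$ with $T(s)\le T_c/2$ for all $s\ge t_0$. Let $g$ solve $\dot g=1+(T_c-T(s))g$ with $g(0)=0$. For $0<\tau\le s$,
\begin{equation}\label{eq:g}
g(s)\ge g(\tau)\exp\int_\tau^s(T_c-T).
\end{equation}
In particular, $g(\tau)/g(t)\le e^{-T_c(t-\tau)/2}$ for $t_0\le\tau\le t$. It follows that, as $t\to\infty$,
\[
\Lambda(t):=\int_0^te^{T_c(t-\tau)/4}\,\frac{g(\tau)^2}{g(t)^2}\,d\tau\le\frac4{3T_c}+o(1).
\]

Let $\eta>0$ be a small constant, chosen below. Fix $t$ so large that $\Lambda(t)\le2/T_c$ and $\kappa:=\eta/g(t)\le1$. Consider the game $(a^*,\kappa y^*)$ on $G^*$ from the uniform start. By \eqref{eq:eigen}, the function $\kappa g(s)y^*$ solves \eqref{eq:binary} with $\tanh v$ replaced by $v$. Therefore
\[
v(s)-\kappa g(s)y^*=\int_0^se^{-\int_\tau^sT}\,e^{(s-\tau)a^*}a^*\bigl(\tanh v(\tau)-v(\tau)\bigr)\,d\tau.
\]
By Lemma~\ref{lem:linear} with $\theta=5T_c/4$ and by \eqref{eq:g}, the operator $e^{-\int_\tau^sT}e^{(s-\tau)a^*}$ has norm at most $C_\theta e^{T_c(s-\tau)/4}g(s)/g(\tau)$.

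Suppose that $s\le t$ and that $\|v(\tau)\|_\infty\le2\kappa g(\tau)$ for all $\tau\le s$. This holds for small $s$. Using $|\tanh v-v|\le|v|^3/3$, we get
\[
\|v(s)-\kappa g(s)y^*\|_\infty\le3C_\theta\Delta\,\eta^2\Lambda(t)\,\kappa g(s)\le C_1\eta^2\kappa g(s),\qquad C_1=6C_\theta\Delta/T_c.
\]
If $C_1\eta^2\le1/2$, the supposition persists up to time $t$ by continuity. Then $\|v(t)-\eta y^*\|_\infty\le C_1\eta^3$. At time $t$ we thus have $\psi_o\ge T_c\eta-O(\eta^3)$ and $\xi_o\le2\eta$, with constants that do not depend on the schedule.

Fix $\eta$ so small that $\psi_o\ge T_c\eta/2$ and $\xi_o\le1/2$. By \eqref{eq:binreg}, the regret of $o$ is at least $T_c\eta/4$. Truncate at the uniform profile and let $R\to\infty$. This gives $\Reg(t)\ge T_c\eta/4$ for all large $t$, which proves (b) and completes the equivalence. \qed

\subsection{Proofs of Propositions~\ref{prop:expander} and~\ref{prop:lift}}

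\begin{proof}[Proof of Proposition~\ref{prop:expander}]
Let $R$ be the number of rounds, fix an agent $o$, and put $U=B(o,R)$. Since $|U|\le\Delta^{R+1}\le n/2$, the function $y\equiv1$ sustains $\iota$ on $U$ with $\sigma=0$. Lemma~\ref{lem:realize} gives an antisymmetric admissible $a$ with $\sum_la_{kl}=\iota$ for $k\in U$.

Choose such an $a$ that minimizes $\sum|a_{kl}|$. The arcs $k\to l$ with $a_{kl}>0$ then form no directed cycle, because reducing the entries along a cycle preserves all row sums.

Let $\Gamma^\pm=(a/(2\Delta),\pm\mathbf 1_{V\setminus U})$, and put $\kappa=\iota/(2\Delta)\le1/2$. We claim that every $\kappa^2/2$-Nash equilibrium of $\Gamma^+$ has $\xi_k\ge1-\kappa$ for all $k$. By \eqref{eq:binreg}, it is enough to show that $\psi_k\ge\kappa/2$. For $k\notin U$ we have $\psi_k\ge1/2$. For $k\in U$, we may assume by induction along the acyclic order that $\xi_l\ge1-\kappa$ whenever $a_{kl}>0$. Then
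\[
\psi_k\ge\frac{\iota-\Delta\kappa}{2\Delta}=\frac\kappa2.
\]
So $\xi_o\ge1/2$ in every such equilibrium of $\Gamma^+$. By symmetry, $\xi_o\le-1/2$ in every such equilibrium of $\Gamma^-$. The agents of $U$ have the same payoffs in both games, so the output of $o$ has the same distribution in both. The two success probabilities therefore sum to at most $1$. Finally, $\kappa^2/2=\iota^2/(8\Delta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
The agents of the tree are copies of agents of $\Gamma$, with the same actions and private payoffs. The map $\pi$ sends each copy to its original.

For every ordered pair of neighbors $(k,l)$, we use two kinds of edges, $(k,l,+)$ and $(k,l,-)$. Such an edge joins a copy of $k$, with payoff matrix $\pm A_{kl}$, to a copy of $l$, with payoff matrix $\mp A_{kl}^\top$. It is therefore zero-sum. We require that:
\begin{itemize}
\item every copy of $k$ has two edges of kind $(k,l,+)$ and one of kind $(k,l,-)$;
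\item every copy of $l$ has one edge of each of these two kinds.
\end{itemize}
Start from a single vertex, and repeatedly attach a new vertex for every missing edge. This produces a tree that meets all requirements. A copy of $k$ has five edges for each neighbor of $k$, and $\pi$ is onto because $G$ is connected.

Suppose that all copies of each agent $l$ play $x_l$. From the edges of kinds $(k,l,\pm)$, a copy of $k$ receives the reward vector $(2-1)A_{kl}x_l$. From the edges of kinds $(l,k,\pm)$, it receives $(-1+1)A_{lk}^\top x_l=0$. Its total reward vector is thus $r_k(x)$, so the lifted scores solve \eqref{eq:dyn}.
\end{proof}

\end{document}
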